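# The Price of an Unknown Sparse Graph in Linear Combinatorial Semi-Bandits with Causally Related Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit with causally related rewards, an agent activates $s$ of $N$ arms, and their rewards propagate through an unknown sparse graph. The policy of Nourani-Koliji, Ghoorchian and Maghsudi spends $N$ rounds learning this graph, however sparse it is. We determine how far this cost can be reduced. For in-degree at most $d$ and positive instantaneous rewards, identifying the graph takes $\Theta(\tau)$ rounds, where

$$\tau=d+\max\Big\{d,\frac Ns\Big\}\,\frac{\ln(eN/d)}{1+|\ln(sd/N)|}.$$

Our main result is that learning to play well is no easier than identifying the whole graph. In the worst case, every policy suffers linear regret for $\Omega(\tau)$ rounds, even with known, constant instantaneous rewards. Consequently, if each arm has total influence at most $W$, the minimax regret is $\Theta(W\min\{sT,\sqrt{sNT}+s\tau\})$. This holds up to absolute constants for every in-degree, every horizon $T$ and every $s\le N/4$. The proof combines a bound on noiseless adaptive measurements with a communication argument in which the vertices of the graph are the players.

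## 1 Introduction

A multi-armed bandit models an agent who has to learn the value of her options while being paid for the ones she tries. Her *regret* is the payoff she loses by not knowing these values in advance. In the combinatorial semi-bandit, she picks $s$ of $N$ *base arms* per round and sees the reward of each. For $T\ge N/s$, the worst-case regret is of order $\sqrt{sNT}$ [Audibert et al., 2014].

Nourani-Koliji et al. [2022] let the rewards of the chosen arms drive an error-free Structural Equation Model (SEM) on an unknown sparse graph. The value of an arm then depends on its influence on the other arms. Their policy, SEM-UCB, first collects $N$ linearly independent inputs to identify the graph. Besides a term logarithmic in $T$, its regret bound contains $(N+\frac{\pi^2}{3}s^pN)\Delta_{\max}$, where $p$ is the length of the longest path and $\Delta_{\max}$ is the largest gap.

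There are two reasons to hope for a shorter learning phase. A sparse graph has few parameters. Moreover, the agent does not need the graph itself, only a set of arms with large influence. In this paper, we find how much sparsity saves, and we prove that the second reason saves at most a constant factor more in the worst case. The answer contains a logarithmic factor that appears when $sd$ is near $N$ and disappears when $sd$ is polynomially larger or smaller.

Later work on this model replaces $s^p$ by $s$ [Nourani-Koliji et al., 2023], allows delays [Ghoorchian and Maghsudi, 2023], and allows nonlinear relations [Bauschmann and Maghsudi, 2026]. These papers prove upper bounds. The last compares its guarantee with a lower bound that already holds for a known reward function. Similarly, for linear causal bandits with soft interventions, Yan and Tajer [2024] use a lower bound for a known skeleton. Our lower bound isolates the cost of the unknown graph.

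Several ingredients have precedents. Rank conditions for identifying sparse SEMs are due to Bazerque et al. [2013]. For $d=1$, $\tau$ has the order of Katona's [1966] bound for separating systems, which also govern causal discovery with small interventions [Shanmugam et al., 2015]. For $s=\Theta(N)$, its second term is the coin-weighing rate [Grebinski and Kucherov, 2000]. Ferber et al. [2022] study sparse recovery with discrete random matrices. None of these results bounds the regret of an agent who may skip identification. For that, we use the cut-and-paste idea of Bar-Yossef et al. [2004] and prove a relative of the $\Omega(n\log k)$ blackboard communication bounds of Phillips et al. [2012] and Braverman and Oshman [2015]. The additional difficulty is that bounded influence requires every element to be held by a bounded number of players.

Section 2 defines the problem, and Section 3 gives a policy. Section 4 states the matching bounds. Section 5 discusses their consequences, and Section 6 concludes. The main proofs are in the appendices.

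## 2 Problem Formulation

We use the model of Nourani-Koliji et al. [2022]. The *instantaneous rewards* $\mathbf b_t\in(0,1]^N$ are i.i.d. over time, with mean $\boldsymbol\beta$. At time $t$, the agent chooses $\mathbf x_t\in\{0,1\}^N$ with at most $s$ ones. She observes the vectors

$$\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t,\qquad \mathbf y_t=\mathbf A\mathbf y_t+\mathbf z_t,$$

and receives $\mathbf 1^\top\mathbf y_t$. The unknown matrix $\mathbf A$ is nonnegative and strictly upper triangular. Its entry $\mathbf A[i,j]$ is the weight of the edge from $j$ to $i$.

Define the *influence* vector by $\mathbf w^\top=\mathbf 1^\top(\mathbf I-\mathbf A)^{-1}$ and the *value* of arm $i$ by $\nu_i=\mathbf w[i]\boldsymbol\beta[i]$. The expected payoff is $\mu(\mathbf x)=\sum_i\nu_i\mathbf x[i]$. With $\mathbf x^*$ a feasible maximizer of $\mu$, the regret is

$$\mathcal R_T=T\mu(\mathbf x^*)-\mathbb E\sum_{t=1}^T\mu(\mathbf x_t).$$

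An instance is *admissible* if every row of $\mathbf A$ has at most $d$ nonzero entries and $\max_i\mathbf w[i]\le W$. Here $W$ plays the role of $w_{\max}$ in the bound for SEM-UCB. The minimax regret $\mathcal R_T^*$ is the infimum over randomized policies of the supremum of $\mathcal R_T$ over admissible instances.

Throughout, $1\le s\le N/4$, $1\le d\le N$, $W\ge2$ and $T\ge1$, and the agent knows these parameters. Implicit constants are absolute unless stated otherwise. We set

$$h=\ln\frac{eN}{d},\qquad \tau=d+\frac{\max\{d,N/s\}\,h}{1+|\ln(sd/N)|}.$$

From $dh\le N$ and $h=1+\ln s-\ln(sd/N)$, we get $\max\{d,N/s\}\le\tau\le2N$.

**Remark 1.** The original model allows instantaneous rewards equal to zero. However, its identification step needs the first $N$ inputs to be linearly independent, which zero rewards can prevent. We therefore assume positivity explicitly. Our lower bounds also apply to the larger class that allows zeros.

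## 3 Decision-Making Strategy

The policy has two components: a randomized design that identifies $\mathbf A$, and a standard semi-bandit algorithm.

### 3.1 Online Graph Learning

Let $Q=2\lceil N/s\rceil$. Split the arms into $s$ groups of size at most $Q/2$, and pad each group with blanks to size $Q$. Selecting a blank activates no arm. We use two kinds of experiments.

- A **sweep** lasts $Q$ rounds. Each group is put in an independent, uniformly random order, and the $j$th round selects the $j$th entry of every group.
- A **probe** lasts one round and selects an independent, uniformly random entry of every group.

An **epoch** consists of $\lceil C_1\tau/Q\rceil$ sweeps followed by $2\lceil C_1\tau\rceil$ probes, where $C_1$ is a sufficiently large absolute constant. It lasts $O(\tau)$ rounds.

Let $\mathbf Y$ and $\mathbf Z$ have the observed $\mathbf y_t$ and $\mathbf z_t$ as columns. We call the data *conclusive* if every $\min\{2d,N\}$ rows of $\mathbf Y$ are linearly independent. In that case, $\mathbf A$ is the only solution of

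$$\hat{\mathbf A}\mathbf Y=\mathbf Y-\mathbf Z\tag{1}$$

with at most $d$ nonzero entries per row. Indeed, each row of $\hat{\mathbf A}-\mathbf A$ has at most $2d$ nonzero entries and annihilates $\mathbf Y$.

### 3.2 SEM-SP Algorithm

**Algorithm 1: SEM with Sweeps and Probes (SEM-SP)**

1. Run independent epochs until the data are conclusive.
2. Find the row-sparse solution of (1) and compute $\mathbf w$.
3. In the remaining rounds, run the mirror descent algorithm of Lemma 1 (Appendix A) on the losses $1-\mathbf w[i]\mathbf b_t[i]/W$.

**Remark 2.** Steps 1 and 2 need only that $\mathbf A$ is row-sparse and $\mathbf I-\mathbf A$ is invertible. They do not use the vertex order. By exhaustive search, checking and decoding take $N^{O(d)}$ exact arithmetic operations. We make no claim of computational efficiency for large $d$.

## 4 Theoretical Analysis

We first state the guarantee of the policy.

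**Theorem 1.** *On every admissible instance, Steps 1 and 2 recover $\mathbf A$ without error after $O(\tau)$ rounds in expectation. The regret of SEM-SP is $O(W\min\{sT,\sqrt{sNT}+s\tau\})$.*

*Proof.* See Appendix A. ∎

Part (i) of the next theorem is our main result. Part (ii) is a standard type of bound, included for completeness.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every policy.*

*(i) There is an admissible instance with $\mathbf b_t\equiv\mathbf 1$, no directed path of length two, and out-degrees at most $63$, on which*
$$\mathcal R_T\ge cWs\min\{T,\tau\}.$$

*(ii) Even if the policy is given $\mathbf A$, there is an admissible instance on which $\mathcal R_T\ge cW\min\{sT,\sqrt{sNT}\}$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *The minimax regret is*
$$\mathcal R_T^*=\Theta\Big(W\min\big\{sT,\ \sqrt{sNT}+s\tau\big\}\Big).$$
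*Moreover, any adaptive procedure that outputs $\mathbf A$ with probability at least $2/3$ on every admissible instance needs $\Omega(\tau)$ expected rounds on some instance.*

*Proof.* The first claim combines Theorems 1 and 2. For the second, suppose that $m$ expected rounds suffice, and let $\mathbf b_t\equiv\mathbf 1$. Run the procedure $k$ times, and then play optimally for the majority answer. By Hoeffding's inequality, the regret at horizon $\lceil\tau\rceil$ is at most $Ws(km+2\tau e^{-k/18})$. For a large constant $k$, Theorem 2(i) gives $m=\Omega(\tau)$. ∎

## 5 Analysis of the Parameter Regimes

The table evaluates $\tau$ in several regimes. Here $\varepsilon>0$ is fixed, and constants may depend on it. SEM-UCB uses $N$ initialization rounds in every row.

| Regime | Order of $\tau$ |
|---|---|
| $sd\le N^{1-\varepsilon}$ | $N/s$ |
| $sd=N$ | $(N/s)\ln(es)$ |
| $sd\ge N^{1+\varepsilon}$ | $d$ |
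| $d=1,\ s=N/4$ | $\ln N$ |
| $d=\Theta(N)$ | $N$ |

**Dependence on the horizon.** Up to constants, the minimax regret grows linearly until time $\tau$, stays flat until time $s\tau^2/N$, and then follows the rate for a known graph. Long paths do not make the worst case harder once $W$ is fixed.

**When the graph is free.** At $T=\lceil\tau\rceil$, not knowing the graph multiplies the minimax regret by $\Theta(\sqrt{s\tau/N})$. It costs only a constant factor at every horizon if and only if $\tau=O(N/s)$.

**Limits of sparsity.** Even with $d=1$ and known constant rewards, an agent who activates a quarter of the arms must lose $\Omega(WN\ln N)$ once $T\ge\ln N$. For dense graphs, an initialization of order $N$ is optimal for every budget $s\le N/4$.

## 6 Conclusion

We determined, up to absolute constants, the identification time and the minimax regret of semi-bandits with causally related rewards on graphs of bounded in-degree. In the worst case, the regret stays linear for as long as it takes to recover every edge. Two questions remain open here. One is whether the same regret is attainable when instantaneous rewards can vanish. The other is whether continuously distributed rewards, which produce more informative inputs, remove the logarithmic factor.

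## A Proof of Theorem 1

### A.1 Notations

Fix one epoch and condition on all instantaneous rewards. They are positive and independent of the design. The *kernel* at a given time is the space of vectors orthogonal to all inputs $\mathbf z_t$ of the epoch so far. A round *detects* $\mathbf v$ if $\mathbf v^\top\mathbf z_t\ne0$. Put

$$\chi=\frac dQ,\qquad\gamma=\min\{1,\sqrt\chi\},\qquad k=\frac{\gamma Q}{8e}.$$

Since $2N/s\le Q\le4N/s$, we have $Q\le4\tau$ and

$$\tau=\Theta\Big(d+\frac{\max\{d,Q\}\,h}{1+|\ln\chi|}\Big).\tag{2}$$

### A.2 Auxiliary Results

**Lemma 1** [Audibert et al., 2014]. *Suppose that actions are $s$-subsets of $[N]$, losses lie in $[0,1]^N$, and feedback is semi-bandit. Online stochastic mirror descent with a suitable potential has expected regret $O(\sqrt{sNT})$ against every fixed action.*

**Lemma 2** (Kolmogorov–Rogozin inequality [Rogozin, 1961]). *There is an absolute constant $C_0\ge1$ such that independent, finitely supported real random variables $X_g$ satisfy*
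$$\sup_x\mathbb P\Big(\sum_gX_g=x\Big)\le C_0\Big(\sum_g\big(1-\sup_x\mathbb P(X_g=x)\big)\Big)^{-1/2}.$$

**Lemma 3.** *A probe fails to detect $\mathbf v\neq\mathbf 0$ with probability at most $C_0\sqrt{Q/\|\mathbf v\|_0}$. If $\|\mathbf v\|_0>k$, it detects $\mathbf v$ with probability at least $\gamma/60$.*

*Proof.* Write $\mathbf v^\top\mathbf z=\sum_gX_g$, with one independent term per group. The numbers $p_g=\mathbb P(X_g\ne0)$ are at most $1/2$ and sum to $\|\mathbf v\|_0/Q$. Lemma 2 gives the first claim.

For the second, choose groups whose $p_g$ sum to some $\sigma\in[k/Q,\ k/Q+1/2]$. Their total contribution is zero with probability at least $1-\sigma$. Exactly one of their terms is nonzero with probability at least $\sigma(1-\sigma)$. Hence their total avoids any prescribed value with probability at least $\sigma(1-\sigma)\ge0.45k/Q\ge\gamma/60$. Now condition on the other groups. ∎

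**Lemma 4.** *Let $\mathcal F$ be a finite family of subspaces of dimension at most $r$. Suppose that each future probe detects each nonzero vector of the current kernel with probability at least $\pi$. After $m$ more probes, the kernel meets every member of $\mathcal F$ only in $\mathbf 0$, except with probability at most*
$$|\mathcal F|\,\mathbb P(\operatorname{Bin}(m,\pi)<r).$$
*In particular, $O((r+\ln|\mathcal F|)/\pi)$ probes make this probability at most $1/8$.*

*Proof.* Fix $V\in\mathcal F$. As long as $V$ meets the kernel nontrivially, choose a nonzero vector in the intersection before the next probe. With conditional probability at least $\pi$, the probe detects it, and the dimension of the intersection drops. At most $r$ drops are needed. A union bound and the Chernoff bound give the two claims. ∎

### A.3 Proof

We show that an epoch is conclusive with probability at least $1/2$.

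**Step 1: The sweeps remove sparse vectors from the kernel.** Fix a set $S$ of $j$ arms, where $1\le j\le k$. A round that selects exactly one member of $S$ detects every vector with support $S$.

In one sweep, reveal the positions of the members of $S$ one at a time. Each is uniform over at least $Q/2$ positions. So it shares a round with an earlier member with conditional probability at most $2j/Q$. If no member is alone in its round, this happens at least $j/2$ times. That event has probability at most $2^j(2j/Q)^{j/2}=(8j/Q)^{j/2}$.

After $L\ge2$ sweeps, the kernel therefore contains a nonzero vector with at most $k$ nonzero entries with probability at most

$$\sum_{1\le j\le k}\Big[\frac{eN}{j}\Big(\frac{8j}{Q}\Big)^{L/2}\Big]^j\le\sum_{j\ge1}\Big[\frac{eN}{k}\Big(\frac\gamma e\Big)^{L/2}\Big]^j.$$

This is at most $1/4$ if $L\ge L_0:=2\ln(5eN/k)/\ln(e/\gamma)$.

If $\chi\le1$, then $k\ge d/(8e)$, and $QL_0=O(Qh/(1+|\ln\chi|))$. If $\chi>1$, then $QL_0=O(dh\ln(e\chi)/\chi)$. In both cases, (2) gives $QL_0=O(\tau)$, so the epoch has enough sweeps. Assume from now on that they succeed.

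**Step 2: The probes make the data conclusive.** For $J\subseteq[N]$ with $|J|=\min\{2d,N\}$, let

$$V_J=\{(\mathbf I-\mathbf A)^{-\top}\mathbf u:\operatorname{supp}\mathbf u\subseteq J\}.$$

There are at most $e^{2dh}$ such spaces, each of dimension at most $2d$. Since $\mathbf u^\top\mathbf y_t=((\mathbf I-\mathbf A)^{-\top}\mathbf u)^\top\mathbf z_t$, the data are conclusive once the kernel meets each $V_J$ only in $\mathbf 0$.

Suppose first that $\chi\le(4C_0)^8$. By Lemmas 3 and 4, $O(dh/\gamma)$ probes suffice with probability at least $7/8$. This number is $O(\tau)$ by (2), since $dh/\gamma$ equals $Qh\sqrt\chi$ for $\chi\le1$ and $dh$ for $\chi>1$.

Now suppose that $\chi>(4C_0)^8$, so that $\gamma=1$. Let $m=\lceil C_1\tau\rceil$ and $k'=\lceil d/\sqrt\chi\rceil$. Apply Lemma 4 to the coordinate subspaces of dimension $k'$. Since

$$k'\ln(eN/k')=O\big(dh\ln(e\chi)/\sqrt\chi\big)=O(\tau),$$

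the first $m$ probes remove all nonzero $k'$-sparse vectors, except with probability $1/8$. By Lemma 3, each remaining nonzero vector then escapes a probe with probability at most $C_0\chi^{-1/4}\le\chi^{-1/8}/4$.

Apply Lemma 4 to the spaces $V_J$ and the last $m\ge4d$ probes. The failure probability is at most

$$e^{2dh}\,2^m\big(\chi^{-1/8}/4\big)^{m/2}=e^{2dh}\chi^{-m/16}\le\frac18,$$

by (2) and the choice of $C_1$.

**Step 3: The regret.** Each epoch succeeds with probability at least $1/2$, whatever happened before it. Identification thus takes $O(\tau)$ rounds in expectation. Each round costs at most $Ws$, and by Lemma 1 the rounds after identification cost $O(W\sqrt{sNT})$ in total. The bound $\mathcal R_T\le WsT$ always holds. ∎

## B Proof of Theorem 2

### B.1 Notations

We bound the regret averaged over a prior, so we may assume that the policy is deterministic. Let $H$ be the feedback of the first $T-1$ rounds. It determines $\mathbf x_1,\dots,\mathbf x_T$. For events $E,E'$, let $\mathrm{TV}(E,E')$ be the total variation distance between the conditional laws of $H$. We also write $\mathrm{TV}(P,P')$ for the distance between two laws, and $\mathrm{kl}$ for binary relative entropy.

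Every construction has $s$ *anchors*, each with one private child, and $n$ *candidates*. All edges lead from anchors or candidates to *sinks*. The sinks are indexed first, so $\mathbf A$ is strictly upper triangular. Unused vertices are isolated. Instantaneous rewards equal $1$ unless stated otherwise.

### B.2 Auxiliary Results

The first lemma reduces regret to testing single arms.

**Lemma 5.** *Let $\vartheta,g,\kappa>0$. Suppose that anchors have value $\vartheta$ and that only candidates can have larger value. Suppose that each candidate $i$ has disjoint events $G_i,B_i$ such that:*

*(a) the $G_i$ are independent, $\mathbb P(G_i)=\rho\le\mathbb P(B_i)$, and $\rho n\le s/(8\kappa)$;*

*(b) $\nu_i\le\vartheta+\kappa g$ always, $\nu_i\le\vartheta-g$ outside $G_i$, and $\mathbb P(\nu_i\ge\vartheta+g\mid G_i)\ge3/4$;*

*(c) $\frac1n\sum_i\mathrm{TV}(G_i,B_i)\le1/2$.*

*Then the average regret is at least $g\rho nT/8$.*

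*Proof.* Let $M$ count the events $G_i$ that occur. Selecting up to $s$ candidates of value above $\vartheta$ and filling up with anchors gives

$$\mu(\mathbf x^*)\ge s\vartheta+\sum_i(\nu_i-\vartheta)_+-\kappa g(M-s)_+.$$

A played set $S$ earns at most $s\vartheta+\sum_{i\in S}(\nu_i-\vartheta)$. Its regret is therefore at least

$$g\sum_{i=1}^n\big(\mathbb 1\{i\notin S,\ \nu_i\ge\vartheta+g\}+\mathbb 1\{i\in S,\ B_i\}\big)-\kappa g(M-s)_+.$$

The $i$th summand has expectation at least

$$\rho\big(\mathbb P(i\notin S\mid G_i)-\tfrac14+\mathbb P(i\in S\mid B_i)\big)\ge\rho\big(\tfrac34-\mathrm{TV}(G_i,B_i)\big).$$

Also, $\mathbb E(M-s)_+\le\mathbb E[M(M-1)]/s\le\rho n/(8\kappa)$. Each round thus costs at least $g\rho n(1/4-1/8)$. ∎

The second lemma hides edge weights from exact measurements. A Gaussian prior would violate the bounds on the weights, so we use a compactly supported one.

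**Lemma 6.** *Let $\xi=6\theta+u\in\mathbb R^n$, with all coordinates of $\theta$ and $u$ independent. Each $\theta_i$ equals $-1,0,1$ with probabilities $\rho,1-2\rho,\rho$, where $0<\rho\le1/4$. Each $u_i$ has density $\phi(x)=\frac8{3\pi}\cos^4x$ on $(-\pi/2,\pi/2)$. If $H$ is a function of $m\le n$ adaptive linear measurements of $\xi$, then*
$$\frac1n\sum_i\mathrm{TV}(\theta_i=1,\ \theta_i=-1)\le22\,(m/n)^{1/4}.$$

*Proof.* By Gram–Schmidt, and by replacing redundant measurements with new ones, we may assume that the directions are orthonormal and that $H\in\mathbb R^m$ lists the outcomes. An outcome $o$ determines the directions. Let $P_o$ be the orthogonal projector onto their span. The signals producing $o$ form an affine space $F_o$ parallel to $\ker P_o$.

Put $f=\phi^{\otimes n}$. Applying Fubini's theorem once per measurement shows that, given $\theta$, the outcome has density

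$$p_\theta(o)=\int_{F_o}f(\xi-6\theta)\,d\xi.$$

For $|x|<\pi/2$ and every real $y$,

$$\sqrt{\phi(x-y)\phi(x+y)}\ge\phi(x)\,(1-2y^2\sec^2x)_+.$$

Indeed, the right side vanishes if $|y|\ge\cos x$. Otherwise $x\pm y$ lie in the support, and the left side equals $\frac8{3\pi}(\cos^2x-\sin^2y)^2$. Taking products, for $u$ in the open cube and every $v$,

$$\sqrt{f(u-v)f(u+v)}\ge f(u)\Big(1-2\sum_jv_j^2\sec^2u_j\Big).\tag{3}$$

Fix $\theta$ with $\theta_i=0$. The space $F_o$ is invariant under translation by $\ker P_o$. Hence, with $v=6P_oe_i$,

$$p_{\theta\pm e_i}(o)=\int_{F_o}f(\xi-6\theta\mp v)\,d\xi.$$

Apply Cauchy–Schwarz on $F_o$, use (3), and integrate over $o$. This gives

$$1-\int\sqrt{p_{\theta+e_i}\,p_{\theta-e_i}}\le72\,\mathbb E\Big[\sum_jP_H[j,i]^2\sec^2u_j\ \Big|\ \theta\Big].$$

The squared total variation distance between $p_{\theta+e_i}$ and $p_{\theta-e_i}$ is at most twice the left side. Average over the other coordinates of $\theta$, using convexity and $\mathbb P(\theta_i=0)\ge1/2$. Then sum over $i$, using $\sum_iP_H[j,i]^2=P_H[j,j]$. We obtain

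$$\sum_i\mathrm{TV}(\theta_i=1,\ \theta_i=-1)^2\le288\,\mathbb E\sum_jP_H[j,j]\sec^2u_j\le288\sqrt{8mn/3}.$$

The last step uses $\sum_jP_H[j,j]^2\le m$ and $\mathbb E\sec^4u_j=8/3$. One more application of Cauchy–Schwarz proves the claim. ∎

The third lemma hides edge locations. Fix $\delta=10^{-4}$ and an integer $K$ with $e^4\le K\le n$. Consider a set $I$ of at most $n$ candidates and $9K$ sinks, where each candidate has $K$ allowed sinks. Let $X=(X_{ij})$ be a binary array indexed by the allowed pairs, and let $D_i=\sum_jX_{ij}$.

Under $\mathbb P_0$, the entries of $X$ are independent Bernoulli$(\delta/K)$ variables. Let $\mathbb P$ be $\mathbb P_0$ conditioned on $D_i\le7$ for all $i$. A *rectangle* is a set of arrays obtained by imposing a separate constraint on the column of each sink.

**Lemma 7.** *Suppose that at most $e^\Lambda$ disjoint rectangles cover the support of $\mathbb P$, and that $H$ names the one containing $X$. Then, under $\mathbb P$,*
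$$\sum_{i\in I}\mathrm{TV}(D_i\ge1,\ D_i=0)\le8\delta n+\frac{308(\Lambda+n)}{\delta^3\ln K}.$$

*Proof.* We resample $X$ inside its rectangle. If $H$ predicted the degrees, the resampled array would have more empty rows than its closeness to $\mathbb P_0$ permits.

*Step 1: The best tests.* Let $a=\mathbb P(D_i\ge1)$. Then

$$\delta-\delta^2\le\mathbb P_0(D_i=1)\le a\le\mathbb ED_i\le\delta.$$

Let $U=U(H)$ be the set of $i$ for which the observed value of $H$ is more likely given $D_i\ge1$ than given $D_i=0$. Write $\mathrm{TV}_i$ for the distances in the statement. We have

$$\mathbb E\big[(\mathbb 1\{D_i\ge1\}-a)\mathbb 1\{i\in U\}\big]=a(1-a)\mathrm{TV}_i.$$

With $\Psi=\mathbb E\sum_{i\in U}(D_i-\delta)$, it follows that

$$\frac\delta2\sum_i\mathrm{TV}_i\le\Psi+\delta^2n.\tag{4}$$

*Step 2: Resampling.* Refine each rectangle by fixing, for every sink, its column sums over $U$ and over $I\setminus U$. On the support of $\mathbb P$, these $18K$ nonnegative integers sum to at most $7n$. They therefore have at most $2^{7n+18K}\le e^{18n}$ joint values.

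Let $R$ be the refined rectangle containing $X$, and draw $\tilde X$ from $\mathbb P_0(\cdot\mid R)$. Given $R$, the columns of $\tilde X$ are independent. Denote its row sums by $\tilde D_i$, and put $q_{ij}=\mathbb P_0(X_{ij}=1\mid R)$ and $m_i=\sum_jq_{ij}$. By the refinement,

$$\sum_{i\in U}m_i=\sum_{i\in U}D_i,\qquad\sum_{i\in I}m_i=\sum_{i\in I}D_i.\tag{5}$$

Since $\mathbb P_0(D_i\ge8)\le\delta^8/8!$, we have $\mathbb P\le e^{\delta^8n}\mathbb P_0$ pointwise. The rectangles are disjoint, so the law $\sum_R\mathbb P(R)\mathbb P_0(\cdot\mid R)$ of $\tilde X$ satisfies the same bound. Its relative entropy with respect to $\mathbb P_0$ is thus at most $\delta^8n$.

Because $\mathbb P_0$ is a product over rows, the relative entropies of the row marginals sum to at most $\delta^8n$. Pinsker's inequality, Cauchy–Schwarz and $\mathbb P_0(D_i=0)\le e^{-\delta}$ now give

$$\sum_i\Pr(\tilde D_i=0)\le|I|e^{-\delta}+\delta^4n.\tag{6}$$

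*Step 3: Large marginals are costly.* Since $\mathbb P_0$ is also a product over entries,

$$\sum_{i,j}\mathrm{kl}(q_{ij},\delta/K)\le\ln\frac1{\mathbb P_0(R)}\le\ln\frac1{\mathbb P(R)}+\delta^8n.$$

There are at most $e^{\Lambda+18n}$ possible $R$, so the right side has expectation at most $\Lambda+19n$.

For $x\ge K^{-1/2}$, we have $\mathrm{kl}(x,\delta/K)\ge x\ln(xK/\delta)-x\ge\frac x4\ln K$. Hence every $x\in[0,1]$ satisfies $x^2\le x/\sqrt K+4\,\mathrm{kl}(x,\delta/K)/\ln K$. By (5), $\mathbb E\sum_{i,j}q_{ij}\le\delta n$. Therefore

$$\Gamma:=\mathbb E\sum_{i,j}q_{ij}^2\le\frac{77(\Lambda+n)}{\ln K}.\tag{7}$$

*Step 4: Counting empty rows.* Independence of the columns gives

$$\Pr(\tilde D_i=0\mid R)=\prod_j(1-q_{ij})\ge e^{-m_i}-\sum_jq_{ij}^2.$$

Together with (6) and $e^\delta\le2$, this yields

$$\mathbb E\sum_ie^{-(m_i-\delta)}\le|I|+2\delta^4n+2\Gamma.$$

For all real $x$, both $e^{-x}\ge1-x$ and $e^{-x}\ge1-x+\delta^2x-\delta^4$ hold. The second follows by minimizing $e^{-x}+(1-\delta^2)x$. Apply the second for $i\in U$ and the first for $i\notin U$. By (5) and $\mathbb ED_i\le\delta$,

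$$\mathbb E\sum_ie^{-(m_i-\delta)}\ge|I|+\delta^2\Psi-\delta^4n.$$

Thus $\Psi\le3\delta^2n+2\Gamma/\delta^2$. Substituting this and (7) into (4) completes the proof. ∎

### B.3 Proof

Two priors give the two terms of $\tau$ in part (i). A third gives part (ii).

#### Hidden edge weights

Let $n=\lfloor N/4\rfloor$, $\rho=s/(40n)$ and $g=(W-1)/16$. Split the candidates into $\lceil n/d\rceil$ groups of size at most $d$, and give each group one sink. With $\xi$ as in Lemma 6, join candidate $i$ to the sink of its group with weight $g(8+\xi_i)\in(0,16g)$. Give the anchor edges weight $11g$. This uses at most $2s+2n\le N$ vertices, and every resulting instance is admissible.

Conditions (a) and (b) of Lemma 5 hold with

$$\vartheta=1+11g,\qquad\kappa=5,\qquad G_i=\{\theta_i=1\},\qquad B_i=\{\theta_i=-1\}.$$

Each round provides one linear measurement of $\xi$ per group. Since $n\ge d/8$, the history is a function of at most $9n(T-1)/d$ measurements. By Lemma 6, condition (c) holds whenever $T-1\le c_1d$, for a small absolute constant $c_1$. Regret is nondecreasing in the horizon, so for every $T$ the average regret is

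$$\Omega(Ws\min\{T,d\}).\tag{8}$$

#### Hidden edge locations

Let $K=\lfloor N/(36d)\rfloor$, and let $K_0$ be a sufficiently large absolute constant. If $K<K_0$, then $\tau\le2N=O(d)$, and (8) proves part (i). Assume that $K\ge K_0$.

*The prior.* Take $n=Kd\in[N/72,N/36]$ candidates and nine *blocks* of $K$ sinks. Together with the anchors and their children, these are fewer than $N$ vertices.

Form a random subset of a block by including each sink independently with probability $\delta/K$. Let $\zeta$ be its law conditioned on having size at most $7$. Let $\zeta_+$ be its law conditioned on having size between $1$ and $7$.

Put $\rho=\delta s/N$. The candidates independently *propose* children as follows.

- With probability $\rho$, the candidate is *planted*. It proposes an independent sample from $\zeta_+$ in each of the nine blocks.
- Otherwise, it chooses one block uniformly and proposes a sample from $\zeta$ there.

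A sink accepts all its proposals if it receives at most $d$, and none otherwise. Accepted proposals become edges of weight $g=(W-1)/63$. Anchor edges have weight $8g$. In-degrees are at most $d$ and out-degrees at most $63$, so every resulting instance is admissible.

*Conditions (a) and (b).* Set $\vartheta=1+8g$ and $\kappa=55$. Let $G_i$ be the event that $i$ is planted, and $B_i$ the event that it proposes nothing. Condition (a) follows from $\mathbb P(B_i)\ge(1-\rho)(1-\delta)$ and $\rho n\le\delta s/36$.

An unplanted candidate has value at most $1+7g$. A planted one has value at least $1+9g$ if all its proposals are accepted. Each of its at most $63$ proposed sinks receives in expectation at most $n(\delta+7\rho)/K\le8\delta d$ other proposals. By Markov's inequality, some proposal is rejected with probability at most $504\delta<1/4$. This proves (b).

*Histories are rectangles.* In each round, a sink in a block reveals how many of its parents were selected. All other feedback is determined by the selected set. The $9K$ counts sum to at most $63s$. So there are at most $e^\Lambda$ histories, where

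$$\Lambda=(T-1)\ln\binom{63s+9K}{9K}.$$

A history fixes the selected sets. It occurs exactly when each sink gives the recorded answers to those sets. For a given sink, this is a condition on its own proposals alone. Each history therefore defines a rectangle of proposal arrays. These rectangles are disjoint, because at the first difference between two histories some sink answers the same set differently.

*Cut and paste.* The *type* of a candidate is its chosen block if it is unplanted, and its full set of proposals if it is planted. Fix $i$ and the types of all other candidates. Consider the following laws of $H$:

- $P_i^0$, when $i$ proposes nothing;
- $P_i^\ell$, for $1\le\ell\le9$, when $i$ proposes a sample from $\zeta_+$ in block $\ell$ only;
- $P_i^*$, when $i$ is planted.

Under each of these laws, the proposals to different blocks are independent. By the rectangle property, the probability of a history is a product of nine factors, one per block. Hence, on the support of $P_i^0$,

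$$\frac{P_i^*}{P_i^0}=\prod_{\ell=1}^9L_\ell,\qquad\text{where }L_\ell=\frac{P_i^\ell}{P_i^0}.$$

Integrating $(1-\prod_\ell L_\ell)_+\le\sum_\ell(1-L_\ell)_+$ against $P_i^0$ gives

$$\mathrm{TV}(P_i^0,P_i^*)\le\sum_{\ell=1}^9\mathrm{TV}(P_i^0,P_i^\ell).\tag{9}$$

*Condition (c).* Condition on all types, and let $I$ be the set of unplanted candidates. Their proposals have the law $\mathbb P$ of Lemma 7. Fixing the planted proposals preserves the rectangle property, so that lemma applies. If $i\in I$ has chosen block $\ell$, its term in the lemma is $\mathrm{TV}(P_i^0,P_i^\ell)$.

Candidate $i$ has type $\ell$ with probability $(1-\rho)/9\ge1/10$, independently of the other types. Averaging over types and using (9) and convexity, we obtain

$$\frac1n\sum_i\mathrm{TV}(G_i,B_i)\le80\delta+\frac{3080}{\delta^3}\cdot\frac{\Lambda+n}{n\ln K}.$$

This is at most $1/2$ if $K_0$ is large and $\Lambda\le c_2n\ln K$, for a small absolute constant $c_2$.

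For positive integers $x,y$, we have $\ln\binom{x+y}{y}\le\min\{x,y\}(2+|\ln(x/y)|)$. Since $K=\Theta(N/d)$ and $n=\Theta(N)$,

$$\frac{n\ln K}{\ln\binom{63s+9K}{9K}}=\Omega\Big(\frac{Nh}{\min\{s,N/d\}\,(1+|\ln(sd/N)|)}\Big)=\Omega(\tau-d).$$

Thus (c) holds whenever $T-1\le c_3(\tau-d)$, for an absolute constant $c_3>0$. As $\rho n\ge\delta s/72$, Lemma 5 gives average regret $\Omega(Ws\min\{T,\tau-d\})$ for every $T$. Together with (8), this proves part (i).

#### A known graph

This is the usual change-of-measure argument [Lattimore and Szepesvári, 2020, Chapter 15]. Let

$$n=\lfloor N/4\rfloor,\qquad\rho=\frac s{8n},\qquad\epsilon=\frac18\min\Big\{1,\sqrt{\frac n{sT}}\Big\}.$$

Give every anchor and every candidate a private child through an edge of weight $W-1$. Anchors have instantaneous reward $3/4$. Let the $G_i$ be independent events of probability $\rho$, with complements $B_i$. Given these events, the candidates have independent rewards in $\{1/2,1\}$. The reward of $i$ equals $1$ with probability $1/2+\epsilon$ on $G_i$ and $1/2-\epsilon$ on $B_i$.

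Conditions (a) and (b) hold with $\vartheta=3W/4$, $g=W\epsilon/2$ and $\kappa=1$. Let $T_i$ count the selections of $i$. We have $\mathrm{kl}(1/2-\epsilon,1/2+\epsilon)\le16\epsilon^2$. The chain rule, convexity and Pinsker's inequality then give

$$\mathrm{TV}(G_i,B_i)^2\le8\epsilon^2\,\mathbb E[T_i\mid B_i]\le16\epsilon^2\,\mathbb ET_i.$$

The average of these squares is at most $16\epsilon^2sT/n\le1/4$, so (c) holds. Lemma 5 gives average regret at least $W\epsilon sT/128$, which proves part (ii). ∎
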